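# HiSTop: The Minimax Training Time of Asynchronous Decentralized Federated Learning under Label Skew

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous decentralized federated learning (ADFL) mechanisms such as DySTop use class histograms, computing speeds and link delays to decide which workers train, whom they listen to, and how stale their contributions may be. Optimal training times under arbitrary speeds and delays have been known for unrelated data and, up to a factor logarithmic in the number of workers, for identical data. We characterize this time for smooth non-convex losses, for **every** collection of histograms, speeds and symmetric delays. It is governed by how quickly some neighborhood can synthesize the global histogram with small variance. When only the global loss is assumed smooth, our bounds match up to absolute constants. When curvature differences between classes are also bounded, stale corrections become useful, and the bounds match up to a polylogarithmic factor in the accuracy. The upper bound is attained by a mechanism called HiSTop. The lower bound holds for all randomized algorithms with unlimited messages. For identical data and symmetric delays, it closes the logarithmic gap left by Tyurin and Richtárik.

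## I. Introduction

Federated learning (FL) trains one model on data that remain on many edge devices, called workers [2]. In ADFL the workers exchange messages directly and do not wait at a common barrier. Four factors determine how long training takes.

- **Unequal speeds:** Waiting for a slow worker wastes the time of the others.
- **Link delays:** A large neighborhood supplies more gradients but answers later.
- **Label skew:** The nearby and fast workers may hold the wrong proportions of the classes.
- **Staleness:** Old information from distant workers can correct those proportions, but it decays as the model moves.

Shi et al. [1] pose the problem of minimizing total training time over worker activations and topologies. Their mechanism, DySTop, has a coordinator that knows the histograms, training times and positions of the workers. Early in training it ranks neighbors by adding a histogram distance, the earth mover's distance (EMD), to a proximity score. It imposes one staleness bound on all workers. The underlying question remains open: *given this information, how fast can any mechanism train?*

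Tyurin and Richtárik [4] answer the question at two extremes. With identical data, one fast neighborhood suffices, and this is optimal up to a factor $\log N$ for $N$ workers. With unrelated data, every step pays for the network diameter and the slowest worker. Label skew lies between these cases, because the workers mix the same classes in different known proportions.

Here is the simplest case of our answer. Worker $i$ has histogram $p_i$ and computes a gradient of variance $\sigma_i^2>0$ in time $h_i$. The delays are $d_{ij}$, and the global histogram is $\pi$. If the global loss is $L$-smooth with initial gap $\Delta$, the minimax time to reach squared gradient norm $\epsilon$ is

$$
\Theta\left(\frac{L\Delta}{\epsilon}\,\min_{c}\,\min\Big\{t:\ \sum_{i=1}^N\Big\lfloor\frac{t-2d_{ci}}{h_i}\Big\rfloor_+\frac{p_ip_i^\top}{\sigma_i^2}\succeq\frac{\pi\pi^\top}{\epsilon}\Big\}\right).\tag{1}
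$$

The outer minimum is over workers, and the hidden constants are absolute. Table I compares our results with earlier ones.

**Table I. Training-time guarantees under heterogeneous speeds and delays.**

| Mechanism | Data model | Gap between bounds | Lower bound covers |
|---|---|---|---|
| DySTop [1] | Bounded gradient divergence | No lower bound | – |
| Fragile SGD [4] | Identical | $O(\log N)$ | Zero-respecting methods |
| Amelie SGD [4] | Unrelated | $O(1)$ | Zero-respecting methods |
| HiSTop | Any histograms, optional gradient divergence bound | $O(1)$ | All algorithms |
| HiSTop | The same, with a curvature divergence bound | $O(\log^4(L\Delta/\epsilon))$ | All algorithms |

With a gradient divergence bound, our two bounds refer to accuracies that differ by an absolute constant factor.

The contributions are as follows.

- We identify an explicit critical time $H^\star$, in which distance and histogram mismatch enter as a product.
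- We give HiSTop, a **hi**stogram-aware rule for **s**taleness and **top**ology that attains $H^\star$ within the factors in Table I.
- We prove the corresponding lower bound. Its hard instance divides each descent direction into random shares among the classes, so that no neighborhood with inadequate histograms can recover it.
- We deduce that Fragile SGD is optimal up to an absolute constant under symmetric delays.

Section II reviews related work, and Section III gives the model. Sections IV and V prove the upper and lower bounds. Section VI discusses consequences, and Section VII concludes.

## II. Related Works

### A. Time Complexity of Asynchronous Learning

Tyurin and Richtárik determined optimal times for workers with unequal speeds [3] and then added link delays [4]. We use the timing model of [4], which is the closest earlier work. Their lower bound for identical data loses a factor $\log N$ because it must control the luckiest of many workers. Logarithmic losses also occur in the lower bound for intermittent communication [7].

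Tyurin [5] gives negative results on closing the gap between identical and unrelated data through the usual similarity assumptions. Bandwidth limits are studied in [6], and gossip with heterogeneous delays in [8]. To our knowledge, no earlier result characterizes the optimal time as a function of where the classes are located.

### B. Topology Construction under Label Skew

Zhao et al. [9] relate the degradation of FL to the EMD between histograms. D-Cliques [10] and the method of Le Bars et al. [11] build neighborhoods whose pooled histogram is close to the global one. Aggregation weights that balance bias against variance appear in [12], [13]. Our weights follow the same principle, which goes back to optimal experimental design [14] and minimax affine estimation [15]. We prove that this principle determines the training time over all mechanisms.

### C. Stale Corrections and Lower Bounds

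HiSTop combines control variates, as in SCAFFOLD [16], with the telescoping sum of multilevel Monte Carlo [17]. Our hard instance borrows the gated chain and soft projection of Carmon et al. [18]. From Arjevani et al. [19] we take the placement of noise at the front of the chain and the use of a smooth indicator of that front. We represent executions by dependency graphs as in [20]. The shares are a Gaussian analogue of linear secret sharing [21].

## III. System Overview and Problem Formulation

### A. Preliminary for ADFL under Label Skew

There are $N$ workers and $C$ classes. Class $k$ has a differentiable loss $f_k$, which is the same at every worker. A *mixture* is a vector $q\in\mathbb R^C$ whose entries sum to one, possibly with negative entries. Write

$$F_q(w)=\sum_{k=1}^C q_kf_k(w).$$

Worker $i$ has a class histogram $p_i$ and a relative data size $\alpha_i$, with $\sum_i\alpha_i=1$. The global histogram is $\pi=\sum_i\alpha_ip_i$, and the objective is $F=F_\pi$.

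Worker $i$ has a finite *menu* $\mathcal Q_i\ni p_i$ of histograms from which it can compose a mini-batch. Ordinary local sampling corresponds to $\mathcal Q_i=\{p_i\}$. A worker that can sample by label also has the unit vectors of its classes in its menu.

A *query* $(w,q)$ with $q\in\mathcal Q_i$ occupies worker $i$ for time $h_i>0$ and returns a stochastic gradient of $F_q$ at $w$. A message between workers $i$ and $j$ takes time $d_{ij}=d_{ji}<\infty$. These are shortest-path delays, so $d_{ii}=0$ and the triangle inequality holds. Communication and computation may overlap.

An *algorithm* knows the histograms, menus, times and all constants in the assumptions below. Any action of worker $i$ at time $t$ is a measurable function of a shared random seed and the replies completed at each worker $j$ by time $t-d_{ij}$. Messages and memory are unrestricted. This covers adaptive activation, arbitrary topologies, local steps and stale aggregation.

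### B. System Overview of HiSTop

**Definition 1 (Design).** A design $\mathcal D$ is a finite list of triples $(i_s,q_s,\lambda_s)$ with $q_s\in\mathcal Q_{i_s}$, $\lambda_s\in\mathbb R$ and $\sum_s\lambda_s=1$. Let worker $i$ occur $n_i$ times, and let $\sigma_i^2$ bound the variance of its replies. The mixture, variance and duration of the design at a *pivot* worker $c$ are

$$
q(\mathcal D)=\sum_s\lambda_sq_s,\qquad
\operatorname{var}(\mathcal D)=\sum_s\lambda_s^2\sigma_{i_s}^2,\qquad
\operatorname{dur}_c(\mathcal D)=\max_{i:\,n_i>0}(2d_{ci}+n_ih_i).
$$

To run a design at $w$, the pivot sends $w$ along a shortest-path tree. The listed workers make their queries, and the weighted replies are summed on the way back. In time $\operatorname{dur}_c(\mathcal D)$, the pivot obtains an unbiased estimate of $\nabla F_{q(\mathcal D)}(w)$ with variance at most $\operatorname{var}(\mathcal D)$.

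HiSTop uses designs $\mathcal D_0,\dots,\mathcal D_J$ that meet progressively tighter tolerances around $\pi$. Let $\operatorname{Est}(\mathcal D,w)$ be the average of $J$ fresh runs of $\mathcal D$ at $w$.

**Algorithm 1: HiSTop, executed at the pivot**

1. Set $w_0=0$.
2. For $n=0,\dots,S-1$:
   - Set $e_0\leftarrow\operatorname{Est}(\mathcal D_0,w_n)$.
   - For each $1\le j\le J$ such that $2^j$ divides $n$, set $e_j\leftarrow\operatorname{Est}(\mathcal D_j,w_n)-\operatorname{Est}(\mathcal D_{j-1},w_n)$. If the two designs coincide, set $e_j=0$ instead.
   - Set $g_n=\sum_{j=0}^Je_j$ and $w_{n+1}=w_n-\eta g_n$.
3. Output $w_n$ for a uniformly random $n\in\{0,\dots,S-1\}$.

Thus correction $j$ has its own staleness bound $2^j$.

### C. Problem Formulation

We study the minimax training time

$$
\textbf{(P1)}:\qquad H_{\rm opt}(\epsilon)=\inf\Big\{H:\ \text{some algorithm guarantees }\ \mathbb E\|\nabla F(\hat w)\|^2\le\epsilon\Big\}.
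$$

Here $\hat w$ is output by a worker at time $H$. The guarantee must hold in every model dimension, for all class losses and oracles that satisfy the following assumptions. The histograms, menus, speeds and delays are fixed.

## IV. Convergence Analysis

### A. Assumptions

Fix a positive definite matrix $\Sigma$ and write $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$.

**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 2 (Noise).** Each reply of worker $i$ uses fresh randomness, is unbiased, and has variance at most $\sigma_i^2$, where $\sigma_i\ge0$.

**Assumption 3 (Optional divergence bounds).** For every mixture $q$, the map $\nabla F_q-\nabla F$ is bounded in norm by $\zeta\|q-\pi\|_\Sigma$ and is $\delta\|q-\pi\|_\Sigma$-Lipschitz. Here $\zeta,\delta\in(0,\infty]$, and the value $\infty$ drops the corresponding condition.

For example, suppose $\sum_k\pi_k\|\nabla f_k-\nabla F\|^2\le\zeta^2$ and all $\pi_k>0$. Cauchy–Schwarz then gives the first condition with $\Sigma=\operatorname{diag}(1/\pi_k)$.

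### B. The Critical Time

Fix $\epsilon$ with $K:=L\Delta/\epsilon\ge1$. Define

$$
\tau(c,\beta)=\min\{\operatorname{dur}_c(\mathcal D):\ \operatorname{var}(\mathcal D)\le\epsilon,\ \|q(\mathcal D)-\pi\|_\Sigma\le\beta\}.
$$

This is finite, because we may query every $p_i$ a large number $n$ of times with weights $\alpha_i/n$. The minimum exists because only finitely many lists of queries have duration below any given bound. The function $\tau(c,\cdot)$ is nonincreasing.

**Definition 2 (Critical time).** Set

$$
\beta_\infty=\sqrt\epsilon/\zeta,\qquad \beta_j=\max\{\beta_\infty,\,2^{-j}L/\delta\}\quad(j=0,1,\dots).
$$

Write $\tau_j(c)=\tau(c,\beta_j)$, including for $j=\infty$. Define

$$
H(c)=\max\Big\{\tau_\infty(c),\ \sup_{0\le j<\infty}K2^{-j}\tau_j(c)\Big\},\qquad H^\star=\min_cH(c).\tag{2}
$$

With the convention $0/0=1$, the number of staleness scales is

$$
J=1+\Big\lceil\log_2\min\Big\{K,\ \max_c\frac{\tau_\infty(c)}{\tau_0(c)},\ \frac{\beta_0}{\beta_\infty}\Big\}\Big\rceil .\tag{3}
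$$

We always have $J\le1+\lceil\log_2K\rceil\le2K$. Moreover, **$J=1$ when $\delta=\infty$**.

We also use the smallest mismatch available within time $t$:

$$\operatorname{gap}_c(t)=\inf\{\|q(\mathcal D)-\pi\|_\Sigma:\ \operatorname{dur}_c(\mathcal D)\le t,\ \operatorname{var}(\mathcal D)\le\epsilon\},$$

where $\inf\emptyset=\infty$. If $\mathcal Q_i=\{p_i\}$, this is a convex program with one weight per worker.

**Lemma 1.**

(a) $\tau(c,\beta)\le\tau(c',\beta)+2d_{cc'}$.

(b) $t<\tau(c,\beta)$ if and only if $\operatorname{gap}_c(t)>\beta$. Also, $\tau(c,\cdot)$ is constant on some interval $[0,\beta']$ with $\beta'>0$.

(c) $\beta_j=2^{-j}L/\delta>\beta_\infty$ for $0\le j\le J-2$.

(d) The value $H(c)$ is unchanged if the supremum in (2) is restricted to $j<J$, and $K2^{1-J}\tau_\infty(c)\le H(c)$.

*Proof.* Part (a) follows from the triangle inequality.

For (b), fix a list of queries. Its admissible weights, if there are any, form the sum of a compact set and the subspace $\{\lambda:\sum_s\lambda_s=0,\ \sigma_{i_s}\lambda_s=0\ \forall s\}$. The resulting set of mixtures is therefore closed. Only finitely many lists fit within time $t$, so the infimum defining $\operatorname{gap}_c(t)$ is attained when it is finite. This proves the equivalence. For $t<\tau(c,0)$ the gap takes finitely many values, all positive, which proves the second statement.

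Part (c) follows from $2^j<\beta_0/\beta_\infty$.

For (d), $2^{J-1}$ is at least one of the three quantities in (3). In the three cases, $K2^{1-J}\tau_\infty(c)$ is at most $\tau_\infty(c)$, $K\tau_0(c)$ or $K2^{1-J}\tau_{J-1}(c)$, respectively. The last case uses $\beta_{J-1}=\beta_\infty$. Finally, every term with $j\ge J$ is at most $K2^{1-J}\tau_\infty(c)$. ∎

### C. Convergence Bound of HiSTop

Choose a pivot $c$ with $H(c)=H^\star$. For $j<J$, let $\mathcal D_j$ attain $\tau_j(c)$. Let $\mathcal D_J$ attain $\tau_\infty(c)$, taking $\mathcal D_J=\mathcal D_{J-1}$ if $\beta_{J-1}=\beta_\infty$.

**Theorem 1.** With $\eta=1/(8JL)$ and $S=\lceil4JK\rceil$, HiSTop finishes within time $24J^3H^\star$, and its output satisfies $\mathbb E\|\nabla F(\hat w)\|^2\le16\epsilon$. Hence

$$H_{\rm opt}(16\epsilon)\le24J^3H^\star .$$

*Proof.* For $j\ge1$, let $E_j=F_{q(\mathcal D_j)}-F_{q(\mathcal D_{j-1})}$. By Lemma 1(c) and the choice of $\mathcal D_J$, either $E_j=0$ or $\beta_{j-1}=2^{1-j}L/\delta$. In both cases $\nabla E_j$ is $4L2^{-j}$-Lipschitz, by Assumption 3.

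Let $n_j=2^j\lfloor n/2^j\rfloor$. Telescoping gives

$$
g_n-\nabla F(w_n)=\underbrace{\nabla F_{q(\mathcal D_J)}(w_n)-\nabla F(w_n)}_{\text{bias}_n}
+\underbrace{\sum_{j=1}^J\big(\nabla E_j(w_{n_j})-\nabla E_j(w_n)\big)}_{\text{stale}_n}+\text{noise}_n .
$$

The bias has squared norm at most $\epsilon$. The noise is a signed sum of at most $2J+1$ estimation errors. Each is centered given everything drawn before it and has variance at most $\epsilon/J$. These errors are orthogonal in $L^2$, so $\mathbb E\|\text{noise}_n\|^2\le3\epsilon$.

Two applications of Cauchy–Schwarz give

$$
\|\text{stale}_n\|^2\le16JL^2\eta^2\sum_{j=1}^J2^{-j}\sum_{r=n_j}^{n-1}\|g_r\|^2 .
$$

For each $j$, an index $r$ occurs for at most $2^j$ values of $n$. Therefore $\sum_n\|\text{stale}_n\|^2\le\frac14\sum_n\|g_n\|^2$, and

$$
\sum_n\mathbb E\|g_n-\nabla F(w_n)\|^2\le12\epsilon S+\tfrac34\sum_n\mathbb E\|g_n\|^2.\tag{4}
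$$

Smoothness yields

$$
F(w_{n+1})\le F(w_n)-\frac\eta2\Big(\|\nabla F(w_n)\|^2+(1-L\eta)\|g_n\|^2-\|g_n-\nabla F(w_n)\|^2\Big).
$$

Sum over $n$ and use (4) together with $1-L\eta\ge3/4$. This gives

$$
\frac1S\sum_n\mathbb E\|\nabla F(w_n)\|^2\le\frac{2\Delta}{\eta S}+12\epsilon\le16\epsilon .
$$

For the running time, let $\hat\tau_j=\operatorname{dur}_c(\mathcal D_j)$, which is nondecreasing in $j$. By (2) and Lemma 1(d), both $\hat\tau_j$ and $K2^{-j}\hat\tau_j$ are at most $H^\star$. The vector $e_j$ is refreshed at most $1+5JK2^{-j}$ times, and each refresh takes at most $2J\hat\tau_j$. The total is at most $(J+1)\cdot2J(1+5J)H^\star\le24J^3H^\star$. ∎

## V. Lower Bound Analysis

We construct a chain of hidden directions that must be discovered in order. Each direction is mixed with a random mask that cancels in the global mixture. The directions have high dimension, so the amount learned from a set of replies concentrates and no worker gains by luck.

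We may assume $\zeta<\infty$. Indeed, by Lemma 1(b), replacing $\zeta=\infty$ by a sufficiently large finite value leaves every $\tau_j(c)$ unchanged. It does not increase $J$, and it shrinks the class of instances.

Throughout this section, $\lesssim$ hides absolute constants.

### A. The Hard Instance

**Levels and scales.** Define words over the nonnegative integers by concatenation:

$$W_0=(0),\qquad W_j=W_{j-1}\,W_{j-1}\,(j).$$

Let $P\ge1$ be the power of two with $K/J<P\le2K/J$, and let $j^*=\min\{J-1,\log_2P\}$. Concatenate $P/2^{j^*}$ copies of $W_{j^*}$, and call the resulting letters $j(2),\dots,j(T)$. Exactly $P$ of them are zero.

Set $s_l=2^{j(l)}$ for $l\ge2$. Add a first level with $j(1)=\infty$ and $s_1=1$. Every positive letter is preceded by the letter one smaller. Hence

$$
s_l\le2s_{l-1},\qquad \sum_{l=1}^Ts_l=1+(j^*+1)P\le3K.\tag{5}
$$

**Secrets.** Let $R$ be a large integer. Draw $u_l\in\mathbb R^R$ and $Z_l\in\mathbb R^{R\times C}$, with all entries independent and distributed as $\mathcal N(0,1/R)$. Set

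$$m_j=10/\beta_j,\qquad \nu_i=10\sigma_i/\sqrt\epsilon,\qquad A_l=m_{j(l)}Z_l\Sigma^{1/2}.$$

Call the secrets *regular* if $0.9\le\|u_l\|\le1.1$ and $\|Z_l\|_{\rm op}\le2$ for all $l$. By the law of large numbers, this has probability tending to one as $R\to\infty$.

**Losses.** Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Since $\Psi\ge0$ and $\Psi''$ is bounded, $|\Psi'|\lesssim\sqrt\Psi$. Let $\rho(z)=z/\sqrt{1+\|z\|^2}$. This map takes values in the unit ball, and its first two derivatives are bounded by absolute constants.

For $x=(x_1,\dots,x_T)\in(\mathbb R^R)^T$, write

$$
\rho_l=\rho(x_l/s_l),\quad y_l=\langle u_l,\rho_l\rangle,\quad \psi_l=\Psi(y_{l-1}),\quad G_l=\sum_{k>l:\ j(k)=j(l)}\psi_k ,
$$

where the last two are defined for $l\ge2$. Set

$$
\Phi(x)=\sum_{l=1}^T\frac{\|x_l\|^2}{2s_l}-\langle u_1,x_1\rangle-\sum_{l=2}^Ts_l\psi_l\,(2+y_l),\tag{6}
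$$

$$
\Phi_q(x)=\Phi(x)-\langle A_1(q-\pi),x_1\rangle-\sum_{l=2}^Ts_l\psi_le^{-G_l}\langle A_l(q-\pi),\rho_l\rangle.\tag{7}
$$

The function $\Phi_q$ is affine in $q$, so it is the $q$-mixture of the $C$ losses obtained at the unit vectors. Also, $\Phi_\pi=\Phi$. The factor $e^{-G_l}$ prevents the masks of many levels from accumulating.

**Oracle.** Let $\operatorname{prog}(x)=\max\{l:y_l>1/8\}$, with value zero if the set is empty. On a query $(x,q)$ at worker $i$, put $l=\operatorname{prog}(x)+1$ and draw $\xi\sim\mathcal N(0,\nu_i^2I/R)$. The reply is

- $\nabla\Phi_q(x)-\nabla_x\langle\xi,x_1\rangle$ if $l=1$;
- $\nabla\Phi_q(x)-\nabla_x[s_l\psi_l\langle\xi,\rho_l\rangle]$ if $2\le l\le T$;
- $\nabla\Phi_q(x)$ if $l=T+1$.

This oracle is unbiased.

**Lemma 2.** There is an absolute constant $\theta>0$ with the following property. For regular secrets, the losses

$$F_q(w)=\frac{\theta\epsilon}{L}\,\Phi_q\Big(\frac{Lw}{\sqrt\epsilon}\Big),\tag{8}$$

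with replies multiplied by $\theta\sqrt\epsilon$, satisfy Assumptions 1–3.

*Proof.* We have $\Phi(0)=0$ and $\Phi\ge-4\sum_ls_l\ge-12K$. By (5), the term $s_l\psi_l(2+y_l)$ has Hessian norm $\lesssim1/s_l$. It involves only blocks $l-1$ and $l$, so $\|\nabla^2\Phi\|\lesssim1$. The same derivative bounds show that the noise in a reply has norm $\lesssim\|\xi\|$.

It remains to bound the masks. Let $\mu=\|q-\pi\|_\Sigma$ and $z_l=\langle A_l(q-\pi),\rho_l\rangle$. For a finite scale $j$, consider

$$M_j=2^j\sum_{l:\,j(l)=j}\psi_le^{-G_l}z_l .$$

Take a unit vector $v$, and let primes denote derivatives in $r$ along the line $x+2^jrv$. For levels of scale $j$, (5) gives

$$
|z_l|,|z_l'|,|z_l''|\lesssim m_j\mu,\qquad |\psi_l'|\lesssim\sqrt{\psi_l}\,\|v_{l-1}\|,\qquad |\psi_l''|\lesssim\|v_{l-1}\|^2 .
$$

Hence $|G_l'|\lesssim\sqrt{G_l}$ by Cauchy–Schwarz, and $|G_l''|\lesssim1$. It follows that $e^{-G_l}$ and its first two derivatives are $\lesssim e^{-G_l/2}$ in absolute value. By the product rule, the first two derivatives of $\psi_le^{-G_l}z_l$ are

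$$\lesssim m_j\mu\,\big(\psi_le^{-G_l/2}+\|v_{l-1}\|^2\big).$$

Within one scale, the intervals $[G_l,G_l+\psi_l)$ are disjoint and have length at most one. Thus

$$\sum_{l:\,j(l)=j}\psi_le^{-G_l/2}\le e^{1/2}\int_0^\infty e^{-g/2}\,dg\lesssim1.$$

We conclude that $\|\nabla M_j\|\lesssim m_j\mu$ and $\|\nabla^2M_j\|\lesssim2^{-j}m_j\mu$.

Lemma 1(c) gives $\sum_{j<J}m_j\le3m_\infty$, and the definition of $\beta_j$ gives $2^{-j}m_j\le10\delta/L$. Each block occurs in at most two of the functions $M_j$. The mask of level 1 is linear, with gradient norm at most $2m_\infty\mu$. Therefore

$$
\|\nabla(\Phi_q-\Phi)\|\lesssim\frac{\zeta\mu}{\sqrt\epsilon},\qquad \|\nabla^2(\Phi_q-\Phi)\|\lesssim\frac{\delta\mu}{L}.
$$

The scaling (8) multiplies values by $\theta\epsilon/L$, gradients by $\theta\sqrt\epsilon$, and Hessians by $\theta L$. Since $\mathbb E\|\xi\|^2=100\sigma_i^2/\epsilon$, a sufficiently small absolute $\theta$ meets all three assumptions. ∎

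**Lemma 3.** For regular secrets, $\operatorname{prog}(x)<T$ implies $\|\nabla\Phi(x)\|>1/10$.

*Proof.* Let $l$ be the first level with $y_l\le1/4$. Then $\psi_l=1$ if $l\ge2$. Write $z=x_l/s_l$, $u=u_l$, $y=y_l$ and $\varphi=\sqrt{1+\|z\|^2}$, so that $\langle z,u\rangle=\varphi y$. The Jacobian of $\rho$ at $z$ is

$$D=\varphi^{-1}\big(I-\rho(z)\rho(z)^\top\big),\qquad 0\preceq D\preceq I.$$

Block $l$ of $\nabla\Phi$ equals $g=z-Qu$. Here $Q=(1+\kappa)D$ if $l\ge2$, and $Q=I+\kappa D$ if $l=1$, where

$$\kappa=(s_{l+1}/s_l)\,\Psi'(y)\,(2+y_{l+1})\ge0$$

and $\kappa=0$ if $l=T$. In both cases $Q\succeq D$. There are three possibilities.

- If $y<-1/4$, then $-\langle g,u\rangle\ge-\varphi y>1/4$.
- If $|y|\le1/4$ and $\|z\|\le1$, then $\varphi\le\sqrt2$, and
$$-\langle g,u\rangle\ge\frac{\|u\|^2-y^2}{\varphi}-\varphi y\ge\frac{0.74}{\sqrt2}-\frac{\sqrt2}4>0.16 .$$
- If $|y|\le1/4$ and $\|z\|>1$, the component of $u$ along $z$ has norm at most $\sqrt2/4$. Its orthogonal component therefore has norm at least $0.8$. The matrix $Q$ acts as a scalar $\gamma$ on $z^\perp$ and as a scalar in $[0,\gamma]$ along $z$. If $\gamma\ge1$, the orthogonal component of $g$ has norm at least $0.8$. Otherwise its component along $z$ has norm at least $1-\sqrt2/4$.

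Since $\|u\|\le1.1$, each case gives $\|g\|>1/10$. ∎

### B. A Key Lemma for Analysis

We first record what a reply reveals. Suppose $\operatorname{prog}(x)=l-1<T$. For all $k>l$, both $\psi_k$ and $\nabla\psi_k$ vanish at $x$. We may therefore replace these $\psi_k$ by zero when computing the reply. After this replacement, the secrets of level $l$ and the noise enter only through

$$Y=u_l+A_l(q-\pi)+\xi.\tag{9}$$

Thus the reply is a fixed function $\Gamma_l$ of the query, the secrets of levels below $l$, and $Y$.

**Lemma 4.** Fix a level $l$, a worker $c$, and a list of queries $(i_s,q_s)$ whose duration at $c$ is less than $\tau_{j(l)}(c)$. The list may be empty. Let $Y_s$ be the corresponding observations (9), with independent noises. Let $V$ be a vector in the unit ball that is computed from the $Y_s$ and from randomness independent of the secrets and noises of level $l$. Then

$$\Pr\big(\langle u_l,V\rangle>1/8\big)\lesssim1/R .$$

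*Proof.* The $R$ coordinates of $(u_l,(Y_s)_s)$ are independent copies of one centered Gaussian vector. Hence

$$\hat u:=\mathbb E[u_l\mid(Y_s)_s]=\sum_s\omega_sY_s$$

for deterministic scalars $\omega_s$. The residual $u_l-\hat u$ is independent of $V$ and has covariance at most $I/R$.

Let $\iota=\mathbb E\|\hat u\|^2$. Orthogonality gives $\iota=\mathbb E\langle u_l,\hat u\rangle=\sum_s\omega_s$. If $\iota>0$, the weights $\omega_s/\iota$ define a design $\mathcal D$. Expanding $\mathbb E\|\hat u\|^2$ with (9) yields

$$
\iota=\iota^2\left(1+\frac{100\,\|q(\mathcal D)-\pi\|_\Sigma^2}{\beta_{j(l)}^2}+\frac{100\operatorname{var}(\mathcal D)}{\epsilon}\right).
$$

The duration of $\mathcal D$ is less than $\tau_{j(l)}(c)$, so its mismatch exceeds $\beta_{j(l)}$ or its variance exceeds $\epsilon$. Thus $\iota\le1/101$.

The variable $\|\hat u\|^2$ is distributed as $\iota\chi_R^2/R$, so Chebyshev's inequality gives $\Pr(\|\hat u\|>0.11)\lesssim1/R$. Also $\mathbb E\langle u_l-\hat u,V\rangle^2\le1/R$, so this inner product exceeds $0.01$ with probability $\lesssim1/R$. Outside these two events, $\langle u_l,V\rangle\le0.12<1/8$. ∎

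The same random masks work for every pivot $c$. This allows one instance to be hard everywhere in the network.

### C. Propagation through the Network

Fix a horizon $H<H^\star/(4J)$. Divide the time of worker $i$ into consecutive *slots* of length $h_i/2$, keeping those that start by time $H$. Every computation contains a full slot, and we assign it to the first such slot. Distinct computations receive distinct slots. Unused slots make a dummy query at zero. We also give each worker a terminal slot at time $H$, whose query point is its output.

A slot $a$ has worker $i(a)$ and start time $t(a)$. Write

$$a\prec b\quad\text{if}\quad t(a)+h_{i(a)}/2+d_{i(a)i(b)}\le t(b).$$

This is a strict partial order on a finite set that does not depend on $R$. For any algorithm, the query at $b$ is a function of the seed and the replies at slots $a\prec b$. Let $x_b$ be its point in the coordinates of (6).

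**Definition 3 (Rank).** The rank of a slot $b$ is the largest $r\le T$ for which there are slots $b_0\prec b_1\prec\dots\prec b_r\preceq b$ with

$$t(b_l)-t(b_{l-1})\ge\tfrac12\tau_{j(l)}\big(i(b_l)\big)\qquad(1\le l\le r).\tag{10}$$

Rank is deterministic and nondecreasing along $\prec$.

**Lemma 5.** Every slot has rank less than $T$.

*Proof.* Suppose a chain satisfies (10) with $r=T$. Write $t_l=t(b_l)$ and $c_l=i(b_l)$. For $l\le e$, we have $d_{c_lc_e}\le t_e-t_l$. Lemma 1(a) and the first step of the chain give, for every $l\ge1$,

$$
\tau_\infty(c_l)\le\tau_\infty(c_1)+2(t_l-t_1)\le2t_l<\frac{H^\star}{2J}.\tag{11}
$$

Take any of the $P$ levels $l$ with $j(l)=0$. Since $H(c_l)\ge H^\star$, (11) and Lemma 1(d) provide a scale $j<J$ with

$$\tau_j(c_l)\ge2^jH^\star/K.\tag{12}$$

As $\tau_j\le\tau_\infty$, (11) also gives $2^j<K/J<P$. Thus $j\le j^*$.

In the recursive construction, level $l$ lies in a unique copy of $W_j$. Say that this copy occupies levels $f,\dots,e$, so $j(e)=j$. Its elapsed time $t_e-t_{f-1}$ is at least $\tau_j(c_e)/2$ by (10), and it is also at least $d_{c_lc_e}$. Averaging these bounds and using Lemma 1(a) and (12),

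$$
t_e-t_{f-1}\ge\frac{\tau_j(c_e)+2d_{c_lc_e}}4\ge\frac{\tau_j(c_l)}4\ge\frac{2^jH^\star}{4K}.
$$

This copy contains exactly $2^j$ zero letters. The copies selected for different levels $l$ are nested or disjoint. The maximal ones are therefore disjoint and cover all $P$ zero letters. Summing their elapsed times gives $H\ge PH^\star/(4K)>H^\star/(4J)$, a contradiction. ∎

**Lemma 6.** As $R\to\infty$, with probability tending to one uniformly over algorithms, every slot $b$ satisfies $\operatorname{prog}(x_b)\le\operatorname{rank}(b)$.

*Proof.* Draw in advance an independent noise vector for every pair of a slot and a level. Consider an auxiliary execution in which slot $a$ computes progress using only the levels up to $\operatorname{rank}(a)$. If that truncated progress is $l-1$, the reply is given by $\Gamma_l$. Lemma 5 ensures $l\le T$.

In time order, the real and auxiliary executions agree up to and including the first query that violates the claim. It suffices to prove the claim for the auxiliary execution.

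Fix a slot $b$, put $c=i(b)$, and fix $l>\operatorname{rank}(b)$. Every predecessor of $b$ has rank at most $l-1$. Hence $x_b$ depends on the variables of level $l$ only through the observations (9) at the slots in

$$\mathcal A=\{a\prec b:\operatorname{rank}(a)=l-1\}.$$

Each $a\in\mathcal A$ satisfies $t(b)-t(a)<\tau_{j(l)}(c)/2$. Otherwise we could append $b$ to a chain for $a$ and obtain $\operatorname{rank}(b)\ge l$.

Suppose worker $i$ owns $n_i\ge1$ slots of $\mathcal A$, the earliest being $a$. These slots are disjoint and all precede $b$, so

$$n_ih_i+2d_{ci}\le2\big(t(b)-t(a)\big)<\tau_{j(l)}(c).$$

Thus every assignment of menu items to $\mathcal A$ is a list to which Lemma 4 applies.

The algorithm may choose its menu items adaptively. For each fixed assignment $\chi$, let $x_b^\chi$ be the point obtained when the level-$l$ observations in $\mathcal A$ are generated with the items in $\chi$. Lemma 4 gives $\Pr(y_l(x_b^\chi)>1/8)\lesssim1/R$. The actual point $x_b$ equals $x_b^\chi$ for the assignment that the algorithm realizes.

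Take a union bound over $\chi$, $b$ and $l$. Their number does not depend on $R$ or on the algorithm, so the total failure probability tends to zero. ∎

### D. The Lower Bound

**Theorem 2.** There is an absolute constant $c_0\in(0,1)$ such that, for all histograms, menus, speeds, delays and parameters with $K\ge1$,

$$H_{\rm opt}(c_0\epsilon)\ge\frac{H^\star}{4J}.$$

The hard instances have Gaussian noise, and workers with equal $\sigma_i$ use the same oracle.

*Proof.* Fix $H<H^\star/(4J)$. Choose $R$ so large that, for every algorithm, regularity of the secrets and the event of Lemma 6 hold together with probability greater than $1/2$.

Fix an algorithm. By averaging, there are fixed regular secrets for which the event of Lemma 6 has probability at least $1/2$ over the seed and the oracle noise. Lemma 2 shows that these secrets define a valid instance. On that event, Lemmas 5 and 3 give $\|\nabla F(\hat w)\|^2>\theta^2\epsilon/100$ for the output of every worker. The theorem follows with $c_0=\theta^2/200$. ∎

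## VI. Discussions

When $\zeta=\infty$, the different accuracies in Theorems 1 and 2 affect only constants. In that case the tolerances $\beta_j$ do not depend on $\epsilon$, and repeating a design $n$ times divides its variance by $n$. Replacing $\epsilon$ by $\epsilon/n$ therefore multiplies $H^\star$ by at most $n^2$.

**Corollary 1 (Pure label skew).** Let $\zeta=\delta=\infty$ and $\epsilon\le c_0L\Delta$. Then

$$H_{\rm opt}(\epsilon)=\Theta\Big(\frac{L\Delta}{\epsilon}\min_c\tau(c,0)\Big).$$

If $\mathcal Q_i=\{p_i\}$ and all $\sigma_i>0$, this is (1).

*Proof.* Here $J=1$ and $H^\star=K\min_c\tau(c,0)$. Let $M$ be the matrix sum in (1). By least squares, a design of duration at most $t$ with mixture $\pi$ exists exactly when $\pi$ is in the range of $M$. Its least variance is then $\pi^\top M^+\pi$. The range condition and $\pi^\top M^+\pi\le\epsilon$ together are equivalent to $M\succeq\pi\pi^\top/\epsilon$. ∎

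For example, take a $\sqrt N\times\sqrt N$ grid with unit link and computation times, equal data sizes, common variance $\sigma^2$, and one class per worker. If the grid is tiled by squares containing each class once, then

$$\min_c\tau(c,0)=\Theta\Big(\sqrt C+(\sigma^2/\epsilon)^{1/3}+\frac{\sigma^2}{N\epsilon}\Big).$$

Indeed, a design must reach $C$ workers and collect $\sigma^2/\epsilon$ replies, while time $t$ supplies $O(t\min\{t^2,N\})$ replies. A square of whole tiles attains these bounds. If the same workers are rearranged into $C\ge3$ single-class strips, the value becomes $\Theta(\sqrt N+\sigma^2/(N\epsilon))$. The graph, all pairwise EMDs and all gradient divergences are the same in the two arrangements.

**Corollary 2 (Identical data).** For identical data, a common oracle, symmetric delays and $\epsilon\le c_0L\Delta$, Fragile SGD is optimal among all randomized algorithms up to an absolute constant.

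*Proof.* By [4, Corollary 1], Fragile SGD takes time $O(K\min_ct_c^*)$, where

$$
t_c^*=\min_{r>0}\max\Big\{r,\ \frac{\sigma^2}{\epsilon}\Big(\sum_{i:\,\max\{2d_{ci},h_i\}\le r}h_i^{-1}\Big)^{-1}\Big\}.
$$

Apply Corollary 1 with $C=1$, and put $r=\tau(c,0)$. A design attaining $r$ has at least $\sigma^2/\epsilon$ queries. It uses only workers in the displayed sum, and worker $i$ contributes at most $r/h_i$ queries. Hence $t_c^*\le\tau(c,0)$. ∎

**Corollary 3 (Distance times mismatch).** Within a factor of two,

$$
H^\star=\min_c\max\Big\{\tau_\infty(c),\ \frac\Delta\epsilon\sup_{t<\tau_\infty(c)}t\cdot\min\{L,\ \delta\operatorname{gap}_c(t)\}\Big\}.
$$

*Proof.* By Lemma 1(b), $t<\tau_j(c)$ exactly when $t<\tau_\infty(c)$ and $2^{-j}<\delta\operatorname{gap}_c(t)/L$. For fixed $t<\tau_\infty(c)$, the largest such $2^{-j}$ is within a factor of two of $\min\{1,\delta\operatorname{gap}_c(t)/L\}$. ∎

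The relevant score is thus a neighborhood's response time multiplied by its remaining histogram mismatch. Large pairwise differences between neighbors are not required. For instance, the similar histograms $(0.9,0.1)$ and $(0.8,0.2)$ synthesize $(0.5,0.5)$ with weights $-3$ and $4$, at a constant-factor cost in variance.

**Corollary 4 (When staleness is unnecessary).** If $\zeta<\infty$ and $\sqrt\epsilon\ge L\zeta/\delta$, then synchronous weighted SGD on one fixed neighborhood is optimal up to absolute constants in time and accuracy.

*Proof.* Here $\beta_0=\beta_\infty$. Hence $J=1$, and HiSTop uses only $e_0$. ∎

Outside this regime, stale corrections can help by an arbitrarily large factor. Take two noiseless workers with unit computation times at delay $d\ge1$, each holding one class. Let $\pi=(1-p,p)$ with $0<p\le1/2$, and let $\Sigma=I$, $\zeta=\infty$ and $\delta=L$. Corollary 3 gives $H^\star=\Theta(d+K(1+pd))$, whereas consulting both workers at each of $K$ steps costs $\Theta(Kd)$.

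**Corollary 5 (Smooth class losses).** Replace Assumption 3 by the requirement that every $f_k$ is $L$-smooth, and let $\epsilon\le c_0L\Delta/9$. Compute $H^\star$ with $\Sigma=I$, $\zeta=\infty$ and $\delta=L$. Then the minimax time lies between $\Omega(H^\star/\log K)$ and $O(\sqrt C\,H^\star\log^3K)$.

*Proof.* The map $\nabla F_q-\nabla F$ is $L\|q-\pi\|_1$-Lipschitz, where the $\ell_1$ distance is the EMD used in [1]. Thus Assumption 3 holds with $\delta=\sqrt C\,L$. Doubling $\delta$ shifts the index in (2) by one and at most doubles $H^\star$, so Theorem 1 gives the upper bound.

For the lower bound, Assumptions 1 and 3 with $\delta=L$ make every class loss $(1+\sqrt2)L$-smooth. Divide the hard instance of Theorem 2 by three. ∎

## VII. Conclusion

We have characterized the minimax training time of ADFL under label skew for every placement of the classes and all speeds and symmetric delays:

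$$H_{\rm opt}(c_0\epsilon)\ge\frac{H^\star}{4J},\qquad H_{\rm opt}(16\epsilon)\le24J^3H^\star .$$

When only the global loss is assumed smooth, $J=1$. With a curvature divergence bound, a polylogarithmic gap remains, and Corollary 5 has a further factor $\sqrt C$. The results concern smooth non-convex losses in high dimension. Strongly convex losses, time-varying links and the bandwidth budgets considered in [1] are not covered.
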